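\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\ME}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\ind}{\mathsf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand*{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand*{\abs}[1]{\left\lvert#1\right\rvert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Maximum likelihood drift estimation via residuals]
{Maximum likelihood drift estimation\\ in Gaussian noise: a short proof via residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns the model $X_t=\theta t+B_t$, in which the noise $B$ is centered, Gaussian and has stationary increments. Mishura, Ralchenko and Shklyar expressed its likelihood function through the solution of an integral equation and showed that the maximum likelihood estimator is strongly consistent. We deduce both statements from one fact: the integral equation makes the estimator independent of the residuals. The likelihood is then a ratio of two normal densities on the line, and consistency follows from Doob's inequality. The proof uses no discrete-time results and no nonsingularity assumption.
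\end{abstract}

\maketitle

\section{Introduction}

Let $B=\{B_t,\,t\ge0\}$ be a centered Gaussian process with stationary increments and $B_0=0$. The parameter $\theta\in\mathbb R$ is to be estimated from observations of
\begin{equation}\label{eq:model}
X_t=\theta t+B_t .
\end{equation}
For fractional Brownian noise, the maximum likelihood estimator was obtained by \citet{LeBreton} and \citet{Norros} in continuous time, and by \citet{Hu} in discrete time. Mixed noises are treated by \citet{Cai}. The main result of \citet{MRS} covers a general $B$: if a certain integral equation has a solution $h_T$, then the likelihood function and the estimator are explicit in terms of $h_T$ (Theorem~3.3 and Corollary~3.4 there), and the estimator is mean-square and strongly consistent when the correlations of the increments tend to zero (Theorems~3.7 and~3.9). For the extension to nonlinear drifts, see \citet{MRSa,MRSb}.

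The original proof goes through the discrete model. The proposed likelihood is conditioned on an arbitrary finite sample, and a computation of conditional means and variances identifies the result with the discrete likelihood. Consistency takes four more steps: a matrix bound for the variance of the discrete estimator, a comparison of the discrete and continuous variances, a proof that the estimator has independent increments, and Kolmogorov's inequality.

The shortest earlier route known to us treats the two halves separately. The likelihood formula is an instance of the theorem of \citet{CM} in its general form; see \citet{Grenander}, \citet{Parzen}, \citet[Ch.~14]{Janson} or \citet[Theorem~13.1]{Biskup}. That formula can be proved in a few lines by comparing the Laplace transforms of all finite-dimensional distributions. For consistency one then bounds the variance of the estimator, computes its covariance at two horizons, and applies either Kolmogorov's inequality or a representation as a time-changed Brownian motion. \citet[Theorem~4.7, Corollary~4.8]{AlHarby} use the latter for a discretely observed sub-fractional model.

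Here a single decomposition, Lemma~\ref{lem:split}, does the work of both halves. It splits the noise into a line with a random slope and an independent residual. Shifting the slope gives the likelihood. Conditioning on the residual gives
\[
\hat\theta_T-\theta=\frac{B_s-\ME[B_s\mid\G_T]}{s},\qquad 0<s\le T,
\]
with increasing $\sigma$-algebras $\G_T$, and both kinds of consistency follow at once. For the likelihood formula alone, this is about as long as the Laplace transform argument, though the only computation is with a normal density in one variable. The saving over that route is in the result as a whole: the separate variance bound, the covariance at two horizons and the independence of increments all drop out. The probabilistic tools are the independence of uncorrelated jointly Gaussian variables and Doob's inequality.

The ingredients are classical. Independence of the estimator and the residuals is a basic fact about the normal linear model, and splitting off one coordinate is a familiar way to handle shifts of Gaussian measures. The last display has the form of the location estimator of \citet{Pitman}; see also \citet{Kagan}. Our contribution is to read this structure directly from the integral equation and to derive the whole result from it.

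Section~\ref{sec:cont} contains the complete proof for continuous observations. In Section~\ref{sec:discr} the same argument is applied to discrete observations.

\section{Maximum likelihood estimation from a continuous trajectory}\label{sec:cont}

Suppose that we observe $X_t$ for all $t\in[0,T]$. Denote by $P_\theta$ the law of this trajectory on $\mathbb R^{[0,T]}$ with the cylindrical $\sigma$-algebra.

\subsection{The likelihood function and the estimator}

\begin{assumption}\label{as:cov}
There are an even function $K\in L_1[-T,T]$ and a number $\sigma\ge0$ such that
\[
\ME B_tB_s=\int_0^t\!\!\int_0^s K(u-v)\,dv\,du+\sigma^2\min(t,s),\qquad s,t\in[0,T].
\]
\end{assumption}

For $\sigma=0$ this is the condition $\partial^2\ME B_tB_s/\partial s\,\partial t=K(t-s)$ of \citet{MRS}, in the integrated form in which it is used there. The case $\sigma=1$ is their extension to a noise with an independent Wiener component. Put
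\[
\Gamma_Tf(t)=\int_0^TK(t-s)f(s)\,ds+\sigma^2f(t).
\]
By Young's convolution inequality, $\Gamma_T$ is bounded on $L_2[0,T]$, with norm at most $\norm{K}_{L_1[-T,T]}+\sigma^2$.

We recall the meaning of the integrals. For a step function $f$, the integral $B(f)=\int_0^Tf\,dB$ is a finite linear combination of increments of $B$, and
\begin{equation}\label{eq:cov}
\ME B(g)B(f)=\int_0^T\Gamma_Tg(t)\,f(t)\,dt
\end{equation}
for step functions $f$ and $g$, by Assumption~\ref{as:cov} and bilinearity. Hence $f\mapsto B(f)$ extends by mean-square continuity to $L_2[0,T]$. The extension is linear, its values are centered and jointly Gaussian, and \eqref{eq:cov} remains true. Set $\int_0^Tf\,dX=\theta\int_0^Tf\,dt+B(f)$. This is a measurable function of the trajectory, the same for all $\theta$: it is the almost sure limit of the finite sums $\int_0^Tf_n\,dX$, where the $f_n$ are step functions with $\norm{f_n-f}_{L_2[0,T]}\le2^{-n}$.

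\begin{assumption}\label{as:h}
The equation $\Gamma_Th_T=\ind_{[0,T]}$ has a solution $h_T\in L_2[0,T]$.
\end{assumption}

Write $J_T=\int_0^Th_T(t)\,dt$. The integrals that are not affected by the drift generate the $\sigma$-algebra
\[
\G_T=\sigma\Bigl\{B(f):\ f\in L_2[0,T],\ \int_0^Tf(t)\,dt=0\Bigr\},
\]
to which we add the null sets.

\begin{lemma}\label{lem:split}
Let Assumptions~\ref{as:cov} and~\ref{as:h} hold. Then $J_T>0$, and
\begin{equation}\label{eq:split}
B_t=t\,\varepsilon_T+R^T_t,\qquad t\in[0,T],
\end{equation}
where $\varepsilon_T=B(h_T)/J_T$ has the law $\mathcal N(0,1/J_T)$ and is independent of $\G_T$, while every $R^T_t$ is $\G_T$-measurable.
\end{lemma}

\begin{proof}
By \eqref{eq:cov}, the equation for $h_T$ says that
\begin{equation}\label{eq:key}
\ME B(h_T)B(f)=\int_0^Tf(t)\,dt\qquad\text{for all } f\in L_2[0,T].
\end{equation}
The choice $f=\ind_{[0,T]}$ shows that $B(h_T)$ is not almost surely zero, and $f=h_T$ shows that its variance is $J_T$. So $J_T>0$. By \eqref{eq:key}, $B(h_T)$ is uncorrelated with the variables generating $\G_T$. Being jointly Gaussian with them, it is independent of $\G_T$. Finally, $R^T_t=B(\ind_{[0,t]}-t\,h_T/J_T)$, and this integrand has integral $t-t=0$.
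\end{proof}

\begin{theorem}\label{th:L}
Let Assumptions~\ref{as:cov} and~\ref{as:h} hold. Then for every $\theta$ the measure $P_\theta$ has the density
\begin{equation}\label{eq:L}
L(\theta)=\exp\left\{\theta\int_0^Th_T(t)\,dX_t-\frac{\theta^2}{2}\int_0^Th_T(t)\,dt\right\}
\end{equation}
with respect to $P_0$.
\end{theorem}

\begin{proof}
By \eqref{eq:split}, $X_t=t(\theta+\varepsilon_T)+R^T_t$, so the parameter only shifts the slope. Let $\varphi$ be the density of $\mathcal N(0,1/J_T)$. For a measurable set $A$ of trajectories, let $p(y)$ be the probability that $(ty+R^T_t)_{t\in[0,T]}$ belongs to $A$. Since $\varepsilon_T$ and $R^T$ are independent, Fubini's theorem gives
\begin{align*}
P_\theta(A)=\int_{\mathbb R}p(y)\,\varphi(y-\theta)\,dy
&=\int_{\mathbb R}p(y)\,e^{\theta J_Ty-\theta^2J_T/2}\,\varphi(y)\,dy\\
&=\ME\left[\ind_A(B)\,e^{\theta B(h_T)-\theta^2J_T/2}\right]
=\int_AL(\theta)\,dP_0 .\qedhere
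\end{align*}
\end{proof}

\begin{remark}
This is Theorem~3.3 of \citet{MRS} without the hypothesis that the finite-dimensional distributions are nonsingular. Their formula has $dB$ in place of $dX$, which is the same under $P_0$.
\end{remark}

Since $J_T>0$, the exponent in \eqref{eq:L} is a strictly concave quadratic function of $\theta$. Maximizing it, we get the estimator.

\begin{corollary}\label{cor:mle}
Under Assumptions~\ref{as:cov} and~\ref{as:h}, the unique maximum likelihood estimator is
\[
\hat\theta_T=\frac{\int_0^Th_T(t)\,dX_t}{\int_0^Th_T(t)\,dt}=\theta+\varepsilon_T .
\]
It is normal with mean $\theta$ and variance $1/J_T$.
\end{corollary}

\subsection{Consistency of the estimator}

Each $\hat\theta_T$ is defined only up to a null set, so any almost sure statement about all real $T$ refers to a choice of version. As usual, we take a separable version, which always exists \citep[Ch.~II, Theorem~2.4]{Doob}. Its suprema over open intervals may be computed along a fixed countable set. For an arbitrary version, the theorem below holds with $T$ restricted to any given unbounded countable set.

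We use Doob's inequality in the following form \citep[Ch.~VII, Theorem~3.4]{Doob}. If $Y\in L_2(\Omega)$ and $\mathcal A_1\subset\dots\subset\mathcal A_n$ are $\sigma$-algebras, then
\begin{equation}\label{eq:doob}
\Bigl\lVert\max_{k\le n}\abs{\ME[Y\mid\mathcal A_k]}\Bigr\rVert_{L_2(\Omega)}\le2\norm{Y}_{L_2(\Omega)} .
\end{equation}

\begin{theorem}\label{th:cons}
Let Assumptions~\ref{as:cov} and~\ref{as:h} hold for all $T>0$. Then
\begin{equation}\label{eq:max}
\ME\sup_{T>s}\bigl(\hat\theta_T-\theta\bigr)^2\le\frac{9\ME B_s^2}{s^2},\qquad s>0.
\end{equation}
If, in addition, $r(k):=\ME(B_{k+1}-B_k)B_1\to0$ as $k\to\infty$, then $\hat\theta_T\to\theta$ as $T\to\infty$, almost surely and in mean square.
\end{theorem}

\begin{proof}
For $T\ge s$, Lemma~\ref{lem:split} gives $\ME[B_s\mid\G_T]=R^T_s$, that is,
\[
s\,\bigl(\hat\theta_T-\theta\bigr)=B_s-\ME[B_s\mid\G_T].
\]
The $\sigma$-algebras $\G_T$ increase with $T$, because an integrand can be extended by zero. By \eqref{eq:doob} and the triangle inequality, the maximum modulus of the right-hand side over finitely many $T$ has $L_2(\Omega)$-norm at most $3\norm{B_s}_{L_2(\Omega)}$. Monotone convergence extends this to countably many $T$, which proves \eqref{eq:max}.

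If $r(k)\to0$, then the stationarity of increments yields
\[
\frac{\ME B_n^2}{n^2}=\frac1{n^2}\sum_{j,k=1}^nr(\abs{j-k})\le\frac2n\sum_{k=0}^{n-1}\abs{r(k)}\to0 .
\]
Thus the variables $\sup_{T>n}(\hat\theta_T-\theta)^2$ tend to zero in mean. They decrease in $n$, so they also tend to zero almost surely.
\end{proof}

\subsection{Examples}

\begin{example}
For a fractional Brownian motion $B^H$ with $H\in(1/2,1)$, Assumption~\ref{as:cov} holds with $\sigma=0$ and $K(t)=H(2H-1)\abs{t}^{2H-2}$. Assumption~\ref{as:h} holds with $h_T(t)=C_H\,(t(T-t))^{1/2-H}$, where $C_H>0$ depends only on $H$; see \citet{Norros}. The bound in \eqref{eq:max} equals $9s^{2H-2}$. Its order is exact, since the variance $1/J_T$ is a constant multiple of $T^{2H-2}$.
\end{example}

\begin{example}
Let $B=W+B^H$, where $H\in(1/2,1)$ and $W$ is a Wiener process independent of $B^H$. The kernel $K$ is as above and $\sigma=1$. The self-adjoint operator $\Gamma_T$ dominates the identity, so it is invertible and Assumption~\ref{as:h} holds. The bound in \eqref{eq:max} equals $9(s^{-1}+s^{2H-2})$.
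\end{example}

\section{Maximum likelihood estimation from a discrete sample}\label{sec:discr}

The discrete-time results of \citet[Section~2]{MRS} were not needed above, but they follow in the same way. Assumptions~\ref{as:cov} and~\ref{as:h} are now dropped. Fix $0=t_0<t_1<t_2<\dots$ and suppose that we observe $X_{t_1},\dots,X_{t_N}$. Put
\[
z=(t_k-t_{k-1})_{k=1}^N,\qquad \Delta X^{(N)}=(X_{t_k}-X_{t_{k-1}})_{k=1}^N,
\]
and let $\Gamma^{(N)}$ be the covariance matrix of $\Delta X^{(N)}$.

\begin{theorem}
Let $\Gamma^{(N)}$ be nonsingular for all $N$, and put $J^{(N)}=z^\top(\Gamma^{(N)})^{-1}z$. The maximum likelihood estimator is
\[
\hat\theta^{(N)}=z^\top\bigl(\Gamma^{(N)}\bigr)^{-1}\Delta X^{(N)}\big/J^{(N)} .
\]
It has the law $\mathcal N(\theta,1/J^{(N)})$, and
\[
\ME\sup_{N\ge n}\bigl(\hat\theta^{(N)}-\theta\bigr)^2\le\frac{9\ME B_{t_n}^2}{t_n^2},\qquad n\ge1 .
\]
If $t_k=k\delta$ and $\ME(B_{(k+1)\delta}-B_{k\delta})B_\delta\to0$ as $k\to\infty$, then $\hat\theta^{(N)}\to\theta$ almost surely and in mean square.
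\end{theorem}

\begin{proof}
Let $S_N$ be the space of functions on $[0,t_N]$ that are constant on each interval $(t_{k-1},t_k]$, and let $h\in S_N$ have the vector of values $(\Gamma^{(N)})^{-1}z$. If $f\in S_N$ has the vector of values $a$, then
\[
\ME B(h)B(f)=z^\top\bigl(\Gamma^{(N)}\bigr)^{-1}\Gamma^{(N)}a=z^\top a=\int_0^{t_N}f(t)\,dt .
\]
This is \eqref{eq:key} with $S_N$ in place of $L_2[0,T]$. The linear spaces $S_N$ increase with $N$, and $S_N$ contains $\ind_{[0,t_k]}$ for $k\le N$. Hence the proofs of Lemma~\ref{lem:split}, Theorem~\ref{th:L}, Corollary~\ref{cor:mle} and Theorem~\ref{th:cons} apply with $t$, $s$ and $T$ restricted to the points $t_k$. In the last step, increments of length $\delta$ replace those of length~$1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Al-Harby et~al.(2026)]{AlHarby}
A.~Al-Harby, E.~Mliki and M.~Al-Ohali.
Exact maximum likelihood inference for drifted multi-sub-fractional Brownian motion at discrete observation.
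arXiv:2609.22617, 2026.

\bibitem[Biskup(2024)]{Biskup}
M.~Biskup.
\emph{MATH 285K notes}, Chapter~13: Cameron--Martin theorem.
Lecture notes, UCLA, 2024.

\bibitem[Cai et~al.(2016)]{Cai}
C.~Cai, P.~Chigansky and M.~Kleptsyna.
Mixed Gaussian processes: a filtering approach.
\emph{Ann. Probab.}, 44:3032--3075, 2016.

\bibitem[Cameron and Martin(1944)]{CM}
R.~H. Cameron and W.~T. Martin.
Transformations of Wiener integrals under translations.
\emph{Ann. of Math.}, 45:386--396, 1944.

\bibitem[Doob(1953)]{Doob}
J.~L. Doob.
\emph{Stochastic Processes}.
Wiley, New York, 1953.

\bibitem[Grenander(1950)]{Grenander}
U.~Grenander.
Stochastic processes and statistical inference.
\emph{Ark. Mat.}, 1:195--277, 1950.

\bibitem[Hu et~al.(2011)]{Hu}
Y.~Hu, D.~Nualart, W.~Xiao and W.~Zhang.
Exact maximum likelihood estimator for drift fractional Brownian motion at discrete observation.
\emph{Acta Math. Sci. Ser. B}, 31:1851--1859, 2011.

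\bibitem[Janson(1997)]{Janson}
S.~Janson.
\emph{Gaussian Hilbert Spaces}.
Cambridge University Press, 1997.

\bibitem[Kagan et~al.(2012)]{Kagan}
A.~M. Kagan, T.~Yu, A.~Barron and M.~Madiman.
Contribution to the theory of Pitman estimators.
\emph{Zap. Nauchn. Sem. POMI}, 408:245--267, 2012. arXiv:1302.3238.

\bibitem[Le~Breton(1998)]{LeBreton}
A.~Le~Breton.
Filtering and parameter estimation in a simple linear system driven by a fractional Brownian motion.
\emph{Statist. Probab. Lett.}, 38:263--274, 1998.

\bibitem[Mishura et~al.(2016)]{MRS}
Yu.~Mishura, K.~Ralchenko and S.~Shklyar.
Maximum likelihood drift estimation for Gaussian process with stationary increments.
arXiv:1612.00160, 2016.

\bibitem[Mishura et~al.(2018a)]{MRSa}
Yu.~Mishura, K.~Ralchenko and S.~Shklyar.
Maximum likelihood estimation for Gaussian process with nonlinear drift.
\emph{Nonlinear Anal. Model. Control}, 23:120--140, 2018.

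\bibitem[Mishura et~al.(2018b)]{MRSb}
Yu.~Mishura, K.~Ralchenko and S.~Shklyar.
Parameter estimation for Gaussian processes with application to the model with two independent fractional Brownian motions.
arXiv:1808.08417, 2018.

\bibitem[Norros et~al.(1999)]{Norros}
I.~Norros, E.~Valkeila and J.~Virtamo.
An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions.
\emph{Bernoulli}, 5:571--587, 1999.

\bibitem[Parzen(1961)]{Parzen}
E.~Parzen.
An approach to time series analysis.
\emph{Ann. Math. Statist.}, 32:951--989, 1961.

\bibitem[Pitman(1939)]{Pitman}
E.~J.~G. Pitman.
The estimation of the location and scale parameters of a continuous population of any given form.
\emph{Biometrika}, 30:391--421, 1939.

\end{thebibliography}

\end{document}
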